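# The optimal real compressed sensing matrices of a fixed RIP order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted isometry (RIP) constant $\delta_2$ of a matrix with unit-norm columns is its coherence, which equiangular tight frames minimize. We determine the exact minimizers for large fixed orders over the real field. Let $r\ge2$ be an integer, let $k$ be large in terms of $r$, and let $m$ be large in terms of both. We prove that every real $m\times rm$ matrix with unit-norm columns satisfies $\delta_k\ge\lambda_{r,k}/\sqrt m$, where $\lambda_{r,k}$ is the largest eigenvalue of the $r$-partite Turán graph on $k$ vertices. There is no error term, and equality holds if and only if the columns form $r$ mutually unbiased bases. The same holds for the upper and lower RIP constants separately. Such bases, when they exist, are therefore also the only optimal real unit-norm tight frames for $k$ erasures.

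*Index Terms*: compressed sensing, RIP constants, Gershgorin bound, Welch bound, mutually unbiased bases, Turán graphs, erasures.

---

Let $\Phi$ be an $m\times n$ matrix with unit-norm columns $\phi_1,\dots,\phi_n$ and Gram matrix $G$. Its RIP constant is $\delta_k=\max\{\delta_k^+,\delta_k^-\}$, where
$$\delta_k^+=\max_{|S|\le k}\lambda_{\max}(G_S)-1,\qquad \delta_k^-=1-\min_{|S|\le k}\lambda_{\min}(G_S).$$
Gershgorin's theorem gives $\delta_k\le(k-1)\mu$, where $\mu$ is the coherence. Arian and Yılmaz [2] improved this to $\frac2\pi k\mu$ for complex Paley frames, by comparing $G_S$ with an extremal oriented graph. Their work raises the question of how far such improvements can go. What is the smallest value of $\delta_k$ among all matrices of a given size, and which matrices attain it?

For $k=2$, Welch's bound [17] is attained exactly by equiangular tight frames (ETFs). For larger $k$, the available results are estimates. These include the bound $\delta_k\gtrsim\sqrt{k/m}$ [6, Chapter 6] and the converse bounds of Sarvotham and Baraniuk [15]. Kümmerle and Mixon [10] give a lower bound for the larger quantity obtained by taking absolute values in $G$. Exact constants are known for some particular families [3, 9]. The related erasure problem of Holmes and Paulsen [8] has been studied for several erasures within the class of ETFs [4]. We know of no earlier work that identifies the minimizers among all real unit-norm matrices for large $k$.

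We solve this problem at every integer redundancy, for large fixed $k$ and large $m$. The answer again comes from an extremal graph, and the optimal matrices are not ETFs. We first prove a Turán-type inequality for weighted graphs that obey Welch's bound. It shows that a good matrix is close to a union of mutually unbiased bases. We then use the signs of the Gram matrix to exclude every perturbation, however small. This two-stage plan follows the stability method of Simonovits [16].

## I. Mutually unbiased bases for compressed sensing

**Definition 1.** Orthonormal bases of $\mathbb R^m$ are *mutually unbiased* if any two vectors from different bases have inner product $\pm1/\sqrt m$.

Two such bases exist exactly when there is a Hadamard matrix of order $m$. When $m$ is a power of $4$, there are $m/2+1$ of them [5]. Unions of bases have long been used in sparse recovery [7].

The Turán graph $T_r(k)$ is the complete $r$-partite graph on $k$ vertices whose part sizes $n_1,\dots,n_r$ differ by at most one. Write $\lambda=\lambda_{r,k}$ for its largest eigenvalue and $w$ for the positive unit eigenvector. This vector takes a constant value $w_i$ on the $i$th part, and
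$$\lambda w_i=\sum_{j\ne i}n_jw_j,\qquad \sum_i\frac{n_i}{\lambda+n_i}=1. \tag{1}$$
Thus $\lambda=(1-1/r)k+O(1)$, with no error when $r\mid k$. Also $\lambda_{2,k}=\sqrt{\lfloor k^2/4\rfloor}$.

**Proposition 1.** *A union of $r$ mutually unbiased bases satisfies $\delta_k\le\lambda_{r,k}/\sqrt m$.*

*Proof.* The entrywise absolute value of $\sqrt m\,(G_S-\mathrm{Id})$ is the adjacency matrix of a complete $r$-partite graph, possibly with empty parts. Its largest eigenvalue solves the second equation in (1) with the corresponding part sizes. Since $x/(\lambda+x)$ is increasing and concave, this eigenvalue is largest for $T_r(k)$; see also [14]. ∎

Our main result is the converse.

**Theorem 1.** *For every integer $r\ge2$ there is $k_0(r)$ with the following property. For every $k\ge k_0(r)$ there is $m_0(r,k)$ such that, for $m\ge m_0(r,k)$, every real $m\times rm$ matrix with unit-norm columns satisfies*
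$$\delta_k^+\ge\frac{\lambda_{r,k}}{\sqrt m}\qquad\text{and}\qquad\delta_k^-\ge\frac{\lambda_{r,k}}{\sqrt m}.$$
*Equality holds in either inequality if and only if the columns form $r$ mutually unbiased bases.*

**Remark 1.** By Ramsey's theorem, a real $m\times rm$ ETF with $m$ large has $\delta_k=(k-1)\mu$. For large $k$, mutually unbiased bases improve on this by a factor close to $\sqrt{1-1/r}$. For $r=2$, the bound is attained exactly by the identity next to a normalized Hadamard matrix, up to an orthogonal transformation and a reordering of the columns.

**Remark 2.** Suppose the columns form a tight frame and the coefficients indexed by $S$ are lost. The reconstruction error operator then has norm $\lambda_{\max}(G_S)/r$ [8]. In the range of Theorem 1, the worst error under $k$ erasures is therefore at least $(1+\lambda_{r,k}/\sqrt m)/r$, with equality only for mutually unbiased bases.

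**Remark 3.** Appending the column $ie_1$ to the Paley matrix of [2] gives a complex $m\times2m$ matrix whose off-diagonal inner products are $\pm i/\sqrt{2m-1}$. The argument of [2] gives $\delta_k\le 2k/(\pi\sqrt{2m-1})\approx0.45\,k/\sqrt m$. In the range of Theorem 1, no real unit-norm matrix of this size does as well.

The rest of the paper proves Theorem 1. Throughout, $r$ is fixed and $n=rm$. We suppress the indices of sequences, and $o(1)$ refers to the sequence under discussion.

## II. Finding the Turán structure using Welch's bound

A *kernel* is a bounded symmetric measurable function $b\ge0$ on $X\times X$, where $(X,\nu)$ is a probability space. Kernels that agree almost everywhere are identified.

**Definition 2.** A kernel $b$ is a *Welch kernel* if, for all bounded real $f$,
$$\iint f(x)f(y)\big(1-b(x,y)^2\big)\le\frac1r\int f^2. \tag{2}$$
Given a partition $W_1,\dots,W_r$ of $X$, let $T$ be $0$ within parts and $1$ between parts. We call $T$ a *Turán kernel* if all parts have measure $1/r$. A uniformly bounded sequence of kernels is *near-Turán* if there are partitions with $\nu(W_j)\to1/r$ and $\|b-T\|_2\to0$.

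For a real $m\times rm$ matrix, $b=\sqrt m\,|G-\mathrm{Id}|$ is a Welch kernel on $\{1,\dots,n\}$ with the uniform measure. Indeed, (2) is the inequality $\|\Sigma\|_F^2\ge(\operatorname{tr}\Sigma)^2/m$ for $\Sigma=\sum_xf(x)\phi_x\phi_x^T$.

Following Motzkin and Straus [13], we say that $b$ has *Lagrangian at most $L$* if, for every $t$, almost every $(x_1,\dots,x_t)$, and all weights $p_i\ge0$,
$$\sum_{i\ne j}p_ip_j\,b(x_i,x_j)\le L\Big(\sum_ip_i\Big)^2. \tag{3}$$

**Lemma 1.** *Let $b$ be a Welch kernel with Lagrangian at most $L<1$, and let $a=1-b$. For points $x_i$ and weights $p_i\ge0$, put*
$$J=2\sum_ip_i-\sum_ip_i^2-\sum_{i\ne j}p_ip_j\,a(x_i,x_j),\qquad h(y)=1-\sum_ip_i\,a(x_i,y).$$
*Then, for almost every choice of points and all weights,*
$$J+r\int h_+^2\le\frac1{1-L}.$$
*In particular, the empty configuration gives $L\ge1-1/r$.*

*Proof.* With $p=\sum p_i$, condition (3) gives $J\le2p-(1-L)p^2\le1/(1-L)$.

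Let $f=h_+$, and append a random point $x$ with weight $f(x)$. This increases $J$ by $f(x)^2$ and replaces $h$ by $h'=h-f(x)a(x,\cdot)$. We claim that
$$\mathbb E\int (h'_+)^2\ge\int f^2-\iint f(x)f(y)(2a-a^2). \tag{4}$$

To prove this, group the contributions of $(x,y)$ and $(y,x)$. The required pointwise inequality is immediate if $h(x)\le0$ or $h(y)\le0$. Otherwise it reads
$$(u-va)_+^2+(v-ua)_+^2\ge u^2+v^2-2uv(2a-a^2),\qquad u\ge v>0,\quad a\le1.$$
If $v\ge ua$, the left side minus the right side is $a^2(u-v)^2$. If $v<ua$, it is $v(1-a)\big(2ua-v(1+a)\big)$. Both are nonnegative, so (4) holds.

Since $2a-a^2=1-b^2$, inequalities (2) and (4) give $\mathbb E\int(h'_+)^2\ge(1-1/r)\int h_+^2$. After $N$ independent repetitions, the expected increase in $J$ is at least $\sum_{i<N}(1-1/r)^i\int h_+^2$. The new value of $J$ is still at most $1/(1-L)$ almost surely. Let $N\to\infty$. ∎

**Lemma 2.** *A uniformly bounded sequence of Welch kernels with Lagrangians at most $1-1/r+o(1)$ is near-Turán.*

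*Proof.* Write $a_x=a(x,\cdot)$ and $d_l(x)=r\int a_x^{\,l}-1$ for $l=1,2$. Apply Lemma 1 to one point of weight $p$. Since $h\ge1-p$, we obtain, for almost every $x$,
$$p^2d_2(x)-2p\,d_1(x)\le r(p-1)_+^2+o(1). \tag{5}$$
Taking $f=1$ in (2) gives $\int(d_2-2d_1)\ge0$. Together with (5) at $p=1$, this shows that $d_2-2d_1\to0$ in $L^1$. Now use (5) at $p=1/2$ and at fixed $p>1$ arbitrarily close to $1$. It follows that $d_1,d_2\to0$ in $L^1$.

Next, apply Lemma 1 to two points of weight $1/2$, for which $h\ge0$. It shows that the positive part of $r\langle a_x,a_y\rangle-a(x,y)$ tends to $0$ in $L^1$. The integral of this function also tends to $0$, because $d_1\to0$. Hence
$$r\langle a_x,a_y\rangle-a(x,y)\to0\quad\text{in }L^1. \tag{6}$$

Apply (2) to $f=a_z$ and integrate over $z$. By (6), we get $\iint(2a-a^2)a\le\iint a^2+o(1)$, that is, $\iint b(1-b)^2\to0$. Thus $b$ approaches the set $\{0,1\}$ in measure. By (6) again, the pseudometric $d(x,y)=\sqrt{r/2}\,\|a_x-a_y\|_2$ satisfies $d-b\to0$ in measure.

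Since $d_1\to0$, for all $x$ outside a set of measure $o(1)$, the balls about $x$ of radii $1/10$ and $1/2$ both have measure $1/r+o(1)$. Choose $r$ such centers successively, at mutual distances at least $1/2$. Their smaller balls are disjoint and cover all but $o(1)$ of $X$. Distances are at most $1/5$ within a ball and at least $3/10$ between balls. Extending these balls to a partition proves the lemma. ∎

## III. A criterion for exact structure

We now give two conditions under which a near-Turán sequence is eventually exactly Turán.

Fix such a sequence, with partitions $W_1,\dots,W_r$. For small fixed $\eta>0$, let
$$V_j^\eta=\{x:\|b(x,\cdot)-1_{X\setminus W_j}\|_2\le\eta\}.$$
These sets are eventually disjoint, and $\nu(V_j^\eta\triangle W_j)\to0$.

Given subsets $V_j\subseteq V_j^\eta$, call $V_j\times V_j$ an *inner block* and $V_i\times V_j$, for $i\ne j$, a *cross block*. Put
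$$I=\sum_j\iint_{V_j\times V_j}b^2,\qquad e=\max\{b-1,-\sqrt\eta\}\ \text{ on the cross blocks}.$$
Let $\bar e_{ij}$ be the mean of $e$ on $V_i\times V_j$. On that block, let $e^\perp$ be $e$ minus its row and column means, plus $\bar e_{ij}$. Norms of these functions are taken over the union of the cross blocks.

**(A)** After a null set is removed from each space, the following holds. Take any points $x$ along a subsequence for which the distribution of $b(x,\cdot)$ on each $W_j$ converges. Let $\gamma_j$ be the largest point in the support of the limit. Then, for every $i$,
$$\sum_{j\ne i}\gamma_j+\kappa\gamma_i\le r-1,\qquad\text{where }\kappa=1-\frac1{8r^2}.$$

**(B)** There is a constant $C$ such that, for every sufficiently small $\eta$, all sufficiently late terms admit sets $V_j\subseteq V_j^\eta$ with
$$\sum_j\nu(V_j^\eta\setminus V_j)\le CI,\qquad |e|\le\sqrt\eta,\qquad I+\|e^\perp\|_2^2\le-C\sqrt\eta\sum_{i\ne j}\bar e_{ij}.$$

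**Lemma 3.** *A near-Turán sequence of Welch kernels satisfying (A) and (B) eventually consists of Turán kernels.*

*Proof.* Fix a small $\eta$. The constants in $O(\cdot)$ below do not depend on it. Put $E=X\setminus\bigcup V_j$, $\alpha=\nu(E)$ and $v_j=\nu(V_j)$. We have $I\to0$, and hence $\alpha\to0$ and $v_j\to1/r$. Define
$$u_j(x)=r\int_{V_j}\big(1-b(x,\cdot)^2\big),\qquad \Xi=\sum_j(u_j+u_j^2)-2,\qquad D=\sum_{i\ne j}\int_{V_i}u_j^2.$$

**Step 1: Applying Welch's bound.** Let $K$ be the operator with kernel $1-b^2$, and let $P=\mathrm{Id}-rK$. By (2), $P\succeq0$. Since $1-T$ is positive semidefinite, also $P\preceq(1+o(1))\mathrm{Id}$. Therefore
$$\|1_{V_j}-u_j\|_2^2=\|P1_{V_j}\|_2^2\le(1+o(1))\Big(v_j-rv_j^2+r\iint_{V_j\times V_j}b^2\Big).$$
In particular $v_j\le1/r+O(I)$, and so $|v_j-1/r|=O(I+\alpha)$. Summing over $j$ and using $r\sum v_j^2\ge1-2\alpha$ gives
$$D+\int_E\sum_ju_j^2\le(1+o(1))(\alpha+rI).$$
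Expanding $\langle1,P1\rangle\ge0$ over the blocks gives
$$2\int_E\Big(\sum_ju_j-1\Big)\le rI+r\iint_{\rm cross}(b^2-1)+O(\alpha^2).$$
Adding twice the first inequality to the second, we obtain
$$2\int_E\Xi+2D\le r\iint_{\rm cross}(b^2-1)+O(I)+o(\alpha). \tag{7}$$

**Step 2: Estimating the cross blocks.** Write $b^2-1=2e+e^2-q$, where $q\ge0$. For $x\in V_i$ and $j\ne i$, let $\rho_j(x)$ be the mean of $e(x,\cdot)$ on $V_j$. Then
$$2rv_j\rho_j=-u_j-r\int_{V_j}(e^2-q).$$
Multiply by $\rho_j$. Using $|\rho_j|\le\sqrt\eta$ and $|\rho_ju_j|\le rv_j\rho_j^2+u_j^2/(4rv_j)$, we get
$$rv_j\rho_j^2\le\tfrac13u_j^2+r\sqrt\eta\int_{V_j}(e^2+q).$$
By orthogonality, $\|e\|_2^2\le\|e^\perp\|_2^2+2\sum_{i\ne j}v_j\int_{V_i}\rho_j^2$. For small $\eta$, it follows that
$$2r\|e\|_2^2\le3r\|e^\perp\|_2^2+\tfrac32D+\tfrac r2\|q\|_1.$$
Also $\bar e_{ij}\to0$, so $\iint_{\rm cross}e=r^{-2}\sum_{i\ne j}\bar e_{ij}+o(I+\alpha)$. Substituting these estimates into (7) yields
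$$2\int_E\Xi+r\|e\|_2^2+\tfrac r2\|q\|_1\le\frac2r\sum_{i\ne j}\bar e_{ij}+O\big(I+\|e^\perp\|_2^2\big)+o(\alpha). \tag{8}$$

**Step 3: Estimating the exceptional points.** Take points $x$ as in (A), and let $\beta_j\le\gamma_j$ be the root mean square of the $j$th limiting distribution. Then $u_j(x)\to1-\beta_j^2$, so
$$\Xi(x)\to2\Big(r-1-\sum_j\beta_j\Big)+\sum_j\beta_j(1-\beta_j)^2(2+\beta_j). \tag{9}$$
Let $\beta_i$ be the smallest of the $\beta_j$. Condition (A) gives $1-\beta_i\ge1/(2r)$ and $r-1-\sum_j\beta_j\ge-\beta_i/(8r^2)$. The limit in (9) is therefore at least
$$\frac{\beta_i}{4r^2}+\sum_{j\ne i}\beta_j(1-\beta_j)^2(2+\beta_j)\ge0.$$

If the limit is zero, then $\beta_i=0$ and every $\beta_j$ is $0$ or $1$. Formula (9) then forces $\beta_j=1$ for $j\ne i$, and (A) forces $\gamma_j=1$ for these $j$. The limiting distributions are thus point masses, and eventually $x\in V_i^\eta$.

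By compactness, there is $c_\eta\in(0,1)$ such that eventually $\Xi\ge c_\eta$ almost everywhere outside $\bigcup V_j^\eta$. The rest of $E$ has measure at most $CI$. Hence $\int_E\Xi\ge c_\eta\alpha-O(I)$.

Insert this and the last inequality of (B) into (8). If $\eta$ is small enough, then for all late terms
$$c_\eta\alpha+I+r\|e\|_2^2+\tfrac r2\|q\|_1\le0.$$
Thus $E$ is null, $b=0$ on the inner blocks, $b=1$ on the cross blocks, and $v_j=1/r$. ∎

## IV. Describing optimal matrices using graph limits

**Definition 3.** A kernel is *$k$-admissible* if, for every $t$ and almost every $(x_1,\dots,x_t)$,
$$\sum_{i\ne j}l_il_jz_iz_j\,b(x_i,x_j)\le\lambda_{r,k}\sum_il_iz_i^2$$
for all reals $z_i\ge0$ and all integers $l_i\ge0$ with $\sum l_i\le k$.

**Proposition 2.** *If $k$ is large in terms of $r$, every $k$-admissible Welch kernel is a Turán kernel.*

*Proof.* Suppose there is a sequence of counterexamples with $k\to\infty$. Taking $l_1=l_2=\lfloor k/2\rfloor$ and $z_i=1$ shows that $b\le3$. Taking $z_i=1$ and averaging over multinomial $(l_i)$ shows that the Lagrangian is at most $\lambda_{r,k}/(k-1)\to1-1/r$. By Lemma 2, the sequence is near-Turán. It remains to verify (A) and (B).

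**Verifying (A).** Fix $\tau>0$. The set of $y_j\in W_j$ with $b(x,y_j)\ge\gamma_j-\tau$ has measure bounded below. Most choices of $y_1,\dots,y_r$ from these sets also satisfy $b(y_i,y_j)\ge1-\tau$ for $i\ne j$. Apply (3) with weight $1$ on each $y_j$ and weight $p$ on $x$. Passing to the limit and letting $\tau\to0$ gives
$$r(r-1)+2p\sum_j\gamma_j\le(1-1/r)(r+p)^2.$$
Letting $p\to0$ gives $\sum_j\gamma_j\le r-1$.

**Verifying (B).** Take $V_j=V_j^\eta$. Constants here depend only on $r$. Match the parts of $T_r(k)$ with the sets $V_j$, and split each part into two nearly equal halves. For each half $a$, choose an independent random point $x_a$ in the corresponding $V_j$. Let $\omega_a$ be the sum of the entries of $w$ on that half, rescaled so that $\sum_a\omega_a=1$. Then $\omega_a\to1/(2r)$.

Admissibility gives, almost surely,
$$\sum_{\rm cross}\omega_a\omega_{a'}\big(b(x_a,x_{a'})-1\big)+\sum_{\rm inner}\omega_a\omega_{a'}\,b(x_a,x_{a'})\le0. \tag{10}$$
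Fix two points and average over the others. This shows that $b\le1+O(\eta)$ on cross blocks and $b=O(\eta)$ on inner blocks.

Let $Y$ be the left side of (10) with $b-1$ replaced by $e$. We still have $Y\le0$. Indeed, if the replacement changes a term, that term becomes at most $-c\sqrt\eta$, while all other terms are at most $O(\eta)$. Since also $Y\ge-\sqrt\eta$,
$$-\sqrt\eta\;\mathbb EY\ge\mathbb EY^2\ge c\|e^\perp\|_2^2.$$
The last inequality holds because each $e^\perp(x_a,x_{a'})$ is orthogonal to all functions of any other pair of points.

The inner terms contribute at least $cI/\sqrt\eta$ to $\mathbb EY$. The cross terms therefore have expectation at most $-c(I+\|e^\perp\|_2^2)/\sqrt\eta$. Averaging over the $r!$ matchings makes the coefficients of the $\bar e_{ij}$ equal, which gives (B). Lemma 3 now gives a contradiction. ∎

To pass from matrices to kernels, we use the compactness theorem for decorated graphs. Recall that the cut norm of a function $U$ is $\sup_{A,B}|\iint_{A\times B}U|$.

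**Theorem 2** (see [1, 12]). *Consider a sequence of symmetric $n\times n$ matrices $g$ with entries in a fixed compact interval. Along a subsequence, there are measure-preserving maps $\iota:[0,1]\to\{1,\dots,n\}$ and a measurable symmetric family $\pi_{xy}$ of probability measures on that interval with the following property. For every continuous $\psi$, the function $\psi(g(\iota x,\iota y))$ converges in cut norm to $\int\psi\,d\pi_{xy}$.*

We also use two standard facts [11]. For uniformly bounded functions, convergence in cut norm implies convergence in operator norm. By the counting lemma, a random $k\times k$ principal submatrix of $g$ converges in distribution to the following array: choose independent uniform $x_1,\dots,x_k$, and then draw the entries above the diagonal independently from $\pi_{x_ix_j}$.

From now on, fix $k$ so large that Proposition 2 applies and
$$(r-1)(n_i-1)\ge\kappa\lambda\qquad\text{for all }i. \tag{11}$$
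This defines $k_0(r)$. Consider a sequence of real $m\times rm$ unit-norm matrices with $m\to\infty$ and $\delta_k^\pm\le\lambda/\sqrt m$, for one fixed choice of sign. With the same sign, put $g=\pm\sqrt m\,(G-\mathrm{Id})$. Then
$$z^Tgz\le\lambda\|z\|^2\qquad\text{for all $k$-sparse }z. \tag{12}$$
In particular, $|g(x,y)|\le\lambda$.

**Proposition 3.** *The sequence $|g|$ is near-Turán, and $g\to0$ in cut norm.*

*Proof.* It suffices to prove this along a subsequence of any given subsequence, so we may apply Theorem 2. Let $M(x,y)$ and $b(x,y)$ be the mean and standard deviation of $\pi_{xy}$. Write the convex hull of its support as $[c-\hat b,c+\hat b]$. Then $b\le\hat b$.

**Step 1: $b$ is $k$-admissible.** Condition (12) is closed. So, for almost every $(x_1,\dots,x_k)$, it holds for every choice of entries from the supports of the $\pi_{x_ix_j}$. Choosing the appropriate endpoints gives
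$$\sum_{i\ne j}z_iz_j\big(\hat b(x_i,x_j)+\varepsilon_i\varepsilon_j\,c(x_i,x_j)\big)\le\lambda\|z\|^2 \tag{13}$$
for all $z\ge0$ and all signs $\varepsilon_i$. Averaging over the signs removes $c$, and we may then replace $\hat b$ by $b$.

To allow multiplicities, choose $l_i$ random points from a short interval about $x_i$, and discard the nonnegative terms within each group. The Lebesgue differentiation theorem gives the inequality of Definition 3.

**Step 2: $b$ is a Welch kernel.** The operators with kernels $\sqrt m\,G(\iota x,\iota y)$ converge in norm to $\pm M$, which is therefore positive semidefinite. Take $\tau>0$ outside its spectrum, and let $M_\tau$ be its spectral part above $\tau$. Let $\Pi$ project onto the eigenvectors of $\Phi\Phi^T$ with eigenvalues above $\tau n/\sqrt m$. Then $\Pi$ has bounded rank, $\operatorname{tr}(\Pi\Phi\Phi^T)=O(\sqrt m)$, and the kernels of $\sqrt m\,\Phi^T\Pi\Phi$ converge to $M_\tau$ in $L^2$.

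Given bounded $f$, let $f_x$ be its mean on $\iota^{-1}(x)$, and put $\Sigma=\sum_xf_x\phi_x\phi_x^T$. We have
$$\|\Sigma\|_F^2\ge\|\Pi\Sigma\Pi\|_F^2+\frac1m\big(\operatorname{tr}((\mathrm{Id}-\Pi)\Sigma)\big)^2.$$
Multiply by $m/n^2$, use $\frac1n\sum f_x^2\le\int f^2$, and pass to the limit:
$$\frac1r\int f^2+\iint f(x)f(y)(b^2+M^2)\ge\iint f(x)f(y)M_\tau^2+\Big(\int f\Big)^2.$$
Here all squares of kernels are pointwise. Letting $\tau\to0$ gives (2).

**Step 3: Identifying the limit.** By Proposition 2, $b$ is a Turán kernel $T$. Place the vertices of $T_r(k)$ in its parts and take $z=w$ in (13). Since $\hat b\ge T$, averaging over signs forces $\hat b=T$ almost everywhere. The remaining expression in (13) is nonpositive for all signs and has mean zero, so $c=0$.

Thus $\pi_{xy}$ is supported in $[-T(x,y),T(x,y)]$ and has standard deviation $T(x,y)$. It must be uniform on $\{\pm T(x,y)\}$. Hence $g\to0$ in cut norm, and $|g(\iota x,\iota y)|\to T$ in $L^2$. Assigning each column to the part containing a random point of its preimage under $\iota$ gives the required partitions. ∎

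## V. Reaching exact optimality using the signs of the Gram matrix

*Proof of Theorem 1.* We keep the sequence satisfying (12), and verify (A) and (B) for the Welch kernels $b=|g|$.

Let $s(x,y)$ be the sign of $g(x,y)$, with the sign of $0$ taken to be $1$. By Proposition 3,
$$sT\to0\quad\text{in cut norm}. \tag{14}$$
Implied constants now depend only on $r$ and $k$. We choose a small constant $\theta$, then take $\eta$ small in terms of $\theta$, and then take $m$ large.

**Step 1: Verifying (A).** Take $x$, $\gamma_j$ and $i$ as in (A), and fix $\tau>0$. Match the parts of $T_r(k)$ with the $W_j$, and put $x$ at one vertex of the $i$th part. Fill the other vertices at random from the sets
$$\{y\in W_j:|g(x,y)|\ge\gamma_j-\tau\},$$
whose measures are bounded below. Give $x$ the sign $1$, and give each chosen $y$ the sign $\varepsilon_y=s(x,y)$.

Expand the product of $(1+\varepsilon_y\varepsilon_{y'}s(y,y'))/2$ over the cross pairs not involving $x$. By (14), every nonconstant term has mean $o(1)$. So, with probability bounded below, all these pairs satisfy $\varepsilon_y\varepsilon_{y'}s(y,y')=1$. With probability $1-o(1)$, the chosen columns are distinct and $|g|$ is within $\tau$ of $T$ on all pairs not involving $x$.

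Apply (12) to the vector $w$ with these signs. In the limit, and then as $\tau\to0$,
$$\sum_{j\ne i}n_jw_j(\gamma_j-1)+(n_i-1)w_i\gamma_i\le0.$$
Average over the matchings of the other $r-1$ parts. By (1) and (11), we obtain (A).

**Step 2: Removing columns with correlated signs.** For each $l$, write
$$\mathrm{Id}-\sum_{y\in V_l^\eta}\phi_y\phi_y^T=Z_l^+-Z_l^-,$$
where $Z_l^\pm$ are the positive and negative parts. Obtain $V_j$ from $V_j^\eta$ by deleting every $x$ with $\phi_x^TZ_l^-\phi_x>\theta$ for some $l$.

Let $I^\eta$ be the value of $I$ before deletion. The nonzero eigenvalues of $Z_l^-$ are the positive eigenvalues of $G_{V_l^\eta}-\mathrm{Id}$, so $\|Z_l^-\|_F^2\le rnI^\eta$. The matrices $\phi_x\phi_x^T$ have Gram matrix $(G_{xy}^2)$, whose norm is at most $1+r\lambda^2$. Therefore
$$\sum_x(\phi_x^TZ_l^-\phi_x)^2=O(nI^\eta).$$
The deleted set thus has measure $\alpha'=O(\theta^{-2}I^\eta)$. By the definition of $V_j^\eta$, we also have $I^\eta\le I+3\eta^2\alpha'$. For small $\eta$ this gives $\alpha'=O(\theta^{-2}I)$, which is the first requirement of (B).

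Now take distinct $x,y\in\bigcup_{j\ne l}V_j$. We have $\phi_x^T(Z_l^+-Z_l^-)\phi_x=O(\eta)$, so both $\phi_x^TZ_l^\pm\phi_x$ are $O(\theta)$. The same holds for $y$. By Cauchy–Schwarz and $|\phi_x^T\phi_y|\le\lambda/\sqrt m$,
$$\frac1m\sum_{v\in V_l^\eta}g(x,v)g(y,v)=O(\theta).$$
Replacing the entries by their signs, and $V_l^\eta$ by $V_l$, costs $O(\eta)$. Hence
$$\mathbb E_{v\in V_l}\,s(x,v)s(y,v)=O(\theta). \tag{15}$$

**Step 3: Counting sign patterns.** A *pattern* is a finite set of positions, each assigned to one of the $V_j$, with signs $\sigma_{aa'}$ prescribed on some cross pairs. A *random placement* gives each position $a$ a uniform column $x_a$ from its set and a uniform sign $\varepsilon_a$, all independently. The placement is a *copy* if its columns are distinct and $\varepsilon_a\varepsilon_{a'}s(x_a,x_{a'})=\sigma_{aa'}$ on all prescribed pairs. We use only patterns of size $O(1)$.

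Fix the signed columns at one or two positions, consistently with being a copy. Then
$$\mathbb P(\text{copy}\mid\text{the fixed positions})=2^{-\ell}+O(\theta), \tag{16}$$
where $\ell$ is the number of remaining prescribed pairs.

To see this, expand the product of the indicators as in Step 1. A term containing a pair of two unfixed positions has mean $o(1)$ by (14). Any other nonconstant term factors over the unfixed positions. A position joined to one fixed position contributes zero, because of its random sign. A position joined to both contributes $O(\theta)$ by (15). Repeated columns have probability $O(1/n)$.

**Step 4: A linear inequality on copies.** Match the parts of $T_r(k)$ with the $V_j$, and let $H_0$ be the pattern with sign $+1$ on all cross pairs. Write $w_a$ for the entry of $w$ at position $a$. On every copy of $H_0$, inequality (12) gives
$$\sum_{\rm cross}w_aw_{a'}\big(|g(x_a,x_{a'})|-1\big)+\sum_{\rm inner}w_aw_{a'}\varepsilon_a\varepsilon_{a'}g(x_a,x_{a'})\le0. \tag{17}$$

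Fix any two distinct columns $x,y\in\bigcup V_j$, with signs whose product is $s(x,y)$. By (16), they extend to a copy with probability bounded below. Every other term of (17) has expected absolute value $O(\eta)$. It follows that $|g|\le1+O(\eta)$ on cross blocks and $|g|=O(\eta)$ on inner blocks. In particular $|e|\le\sqrt\eta$, which is the second requirement of (B).

For any placement, let $Y$ be the left side of (17) with $|g|-1$ replaced by $e$. As in Proposition 2, we still have $Y\le0$ on copies. Take the Hoeffding decomposition
$$Y=\mathbb EY+\sum_aF_a+\sum_{a<a'}F_{aa'}. \tag{18}$$
Here $F_a$ is a mean-zero function of $x_a$. The function $F_{aa'}$ is $w_aw_{a'}e^\perp$ on a cross pair and $w_aw_{a'}\varepsilon_a\varepsilon_{a'}g$ on an inner pair.

**Step 5: Controlling the decomposition.** Put $\mathcal Y=\mathbb E[\,|Y|\,1_{\rm copy}]$. We claim that
$$\sum_a\mathbb E|F_a|+\sum_{a<a'}\mathbb E|F_{aa'}|=O(\mathcal Y). \tag{19}$$

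Fix $F=F_{aa'}$. Choose independent signed columns $x,x'$ for position $a$ and $y,y'$ for position $a'$, and form the *rectangle*
$$R=F(x,y)-F(x',y)-F(x,y')+F(x',y').$$
Conditioning on $x,y$ shows that $\mathbb E|F|\le\mathbb E|R|$.

If the four columns are distinct, they form a pattern $H'$. There is one possibility for an inner pair, and there are sixteen for a cross pair. We enlarge each $H'$ to a pattern $H$ with this property: on every copy of $H$, the rectangle $R$ is a fixed linear combination of values of $Y$ on copies of $H_0$. These copies use prescribed positions of $H$, with prescribed sign changes.

*Case (I): an inner pair.* Add $k-2$ positions completing each of the four pairs to a copy of $H_0$. Then $R$ is the alternating sum of the four values of $Y$.

*Case (II): a cross pair whose four signs have product $1$.* Call such a rectangle *balanced*. We can change the signs of its columns so that all four pair signs are $+1$. This does not affect $R$, and we proceed as in Case (I).

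*Case (III): a cross pair whose four signs have product $-1$.* Add a position $x''$ on the first side and two positions on the second. For each of the four positions $v$ on the second side, put $t(v)=\sigma_{xv}\sigma_{x'v}$ and $t'(v)=\sigma_{x'v}\sigma_{x''v}$. Since $t(y)\ne t(y')$, we can prescribe the new signs so that $(t,t')$ takes all four values. With $\Delta_{xx'}(v)=F(x,v)-F(x',v)$, we have
$$\sum_vt(v)\Delta_{xx'}(v)+\sum_vt(v)\Delta_{x'x''}(v)+\sum_vt(v)\Delta_{x''x}(v)=0.$$
The second sum consists of two balanced rectangles, as one sees by grouping according to $t'$. So does the third, by grouping according to $tt'$. The first is $\pm2R$ plus two balanced rectangles. Apply Case (II) to each of these six rectangles, using new positions each time.

In every case $\mathbb E[\,|R|\,1_H]=O(\mathcal Y)$, where $1_H$ indicates a copy of $H$.

Let $\varrho$ be the probability that a given copy of $H'$ extends to $H$. Let $p=2^{-\ell}$, where $\ell$ counts the added prescribed pairs. Apply (16) to $H'$, to $H$, and to two instances of $H$ glued along $H'$. Conditionally on any two of the four signed columns, this gives $\mathbb E[(\varrho-p)^21_{H'}]=O(\theta)$. Each term of $R$ depends on only two signed columns, so
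$$p\,\mathbb E[\,|R|\,1_{H'}]\le\mathbb E[\,|R|\,1_H]+O(\sqrt\theta)\,\mathbb E|F|.$$
Sum over $H'$. Repeated columns contribute only $O(1/n)\,\mathbb E|F|$, since $g$ has zero diagonal. For small $\theta$ we conclude that $\mathbb E|F|=O(\mathcal Y)$.

Finally, take two distinct columns $x,x'$ for position $a$. By (16), a random placement of the other positions completes both to copies of $H_0$ with probability bounded below. Subtracting the two instances of (18) expresses $F_a(x)-F_a(x')$ through two values of $Y$ and values of the $F_{aa'}$. Hence
$$\mathbb E|F_a|\le\mathbb E|F_a(x)-F_a(x')|=O(\mathcal Y).$$
This proves (19).

**Step 6: Verifying (B) and concluding.** Each nonconstant term $F$ of (18) has mean zero and depends on at most two positions. Thus (16) gives $\mathbb E[F1_{\rm copy}]=O(\theta)\,\mathbb E|F|$. For a cross pair, we first average over the two signs, on which $F$ does not depend. Since $Y\le0$ on copies, (19) gives
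$$-\mathcal Y=\mathbb E[Y1_{\rm copy}]=\mathbb P(\text{copy})\,\mathbb EY+O(\theta)\,\mathcal Y.$$
For small $\theta$, this implies $\mathcal Y\le-2\,\mathbb EY$.

Both $e^\perp$ and the inner entries of $g$ are $O(\sqrt\eta)$. Using (19) once more,
$$I+\|e^\perp\|_2^2=O(\sqrt\eta)\,\mathcal Y\le-C\sqrt\eta\sum_{i<j}n_iw_i\,n_jw_j\,\bar e_{ij}.$$
Averaging over the $r!$ matchings gives the last requirement of (B).

By Lemma 3, $|g|$ is eventually a Turán kernel. This says exactly that the columns form $r$ mutually unbiased bases. Moreover, a copy of $H_0$ exists by (16), and it then gives equality in (12).

We have shown that every sequence with $m\to\infty$ and $\delta_k^\pm\le\lambda/\sqrt m$ eventually consists of unions of mutually unbiased bases with $\delta_k^\pm=\lambda/\sqrt m$. Together with Proposition 1, this proves the theorem. ∎

## VI. Concluding remarks

At integer redundancy, Welch's bound determines more than the optimal coherence. Applied with weights, and combined with the signs of the Gram matrix, it gives the exact optimal real RIP constant of every large fixed order, in all large dimensions where the required bases exist.

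The theorem has two limitations. First, the proof gives no explicit values for $k_0(r)$ or $m_0(r,k)$. Some restriction of each kind is needed: ETFs are better at $k=2$, and random matrices are better when $\log m\ll k\ll\sqrt m$. In particular, we make no claim about the square-root barrier; see [10] for recent progress there.

Second, we have not settled the complex case. We conjecture that, for fixed $k$ and large $m$, the Paley frames of Remark 3 minimize $\delta_k$ among all complex $m\times2m$ matrices with unit-norm columns. The transitive tournament used in [2] would then play the role that the Turán graph plays here.
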